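\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}

\newcommand\cI{\mathcal{I}}
\newcommand\cJ{\mathcal{J}}
\newcommand\cK{\mathcal{K}}
\newcommand\cU{\mathcal{U}}
\newcommand\cS{\mathcal{S}}
\newcommand\cF{\mathcal{F}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand\ind{\mathbf{1}}
\newcommand\oa{\overline{\alpha}}
\newcommand\ob{\overline{\beta}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Repeated Game with Lack of Information \\ on One Side and No Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

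\begin{document}
\maketitle

\begin{abstract}
In undiscounted repeated games with lack of information on one side, approachability lets an uninformed player discipline an informed one in all states at once. With two players, equilibria always exist \citep{SST95}. With more players, existence has remained open since \citet{Ren01} proved it for three players and two states. We show that it fails. We exhibit a game with two informed players, one uninformed player, four states and full monitoring that has no uniform $\epsilon$--equilibrium when $\epsilon$ is small. The same is true of all nearby games, and public cheap talk does not help. The obstruction is not a lack of punishments: the game has an equilibrium as soon as the informed players can exchange a few bits unseen by the third player. It comes from a family of one-shot conditions, stated in a lifted space where the likelihood of each state is split into two factors, one for each informed player.
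\end{abstract}

\section{Introduction}

The approachability theory of \citet{Bla56} owes much of its place in game theory to repeated games with lack of information on one side. In these games a state is drawn once, is told to some players, and is hidden from the others. An uninformed player views the payoff of an informed opponent as a vector with one coordinate per state, and he controls this vector by approaching an orthant. In zero-sum games this gives his optimal strategy \citep{AuMa95,Koh75}. \citet{MPS14} explained why the method survives partial monitoring: the payoffs compatible with what he observes form a product set, which contains its upper-right corner.

In non-zero-sum games the same strategies serve as punishments, and the basic question is whether an equilibrium can always be built on them. For two players the question goes back to the 1968 report of Aumann, Maschler and Stearns \citep[reprinted in][]{AuMa95}, and \citet{SST95} answered it positively. For three players, two of whom are informed, \citet{Ren01} gave a positive answer when there are two states. The general $n$--player case is one of the open problems listed in the survey of \citet{Ren09}.
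\medskip

We answer it in the negative. In our game two players know the state and the third one only tries to guess it. The three players have $3$, $2$ and $4$ actions, and all actions are observed. The game has no uniform equilibrium, not even an approximate one.

To prove this we must rule out all the ways, finite or infinite, in which two informed players can release information. We do so by deriving one-shot necessary conditions from a few explicit deviations. Some of these deviations imitate the behavior prescribed in another state. Others move away from that behavior as much as possible, and they capture the fact that a player who randomizes must be indifferent.

\paragraph{Outline.}
Section~\ref{sec:model} describes the model. Section~\ref{sec:related} reviews what is known and states the main theorem. Section~\ref{sec:oneshot} establishes the one-shot conditions and Section~\ref{sec:game} presents the game. As an intermezzo, Section~\ref{sec:partial} constructs an equilibrium of this game under a slightly degraded monitoring. Section~\ref{sec:full} shows that there is none under full monitoring, and Section~\ref{sec:ext} extends the conclusion to related models. A standard fact on likelihood ratios is proved in the appendix.

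\section{Model and preliminaries}
\label{sec:model}

\subsection*{Model and notation}

A state $k$ is drawn from a finite set $\cK$ according to a distribution $p$ with full support. It is told to two players, Alice and Bob, but not to the third player. Their respective finite action sets are $\cI$, $\cJ$ and $\cU$, and we write $\cS=\cI\times\cJ\times\cU$. At each stage the three players act simultaneously. The action profile is then announced to all of them, while the payoffs are not. We refer to this as \emph{full monitoring}.

In state $k$ the payoff functions of Alice, Bob and the uninformed player are $f_k$, $g_k$ and $w_k$. They are defined on $\cS$ and extended linearly to the set $\Delta(\cS)$ of all distributions over $\cS$.

A \emph{behavior} of a player maps each history $h\in\bigcup_{t\geq0}\cS^t$ to a mixed action. A strategy of Alice is a family $(\alpha_k)_{k\in\cK}$ of behaviors, a strategy of Bob is a family $(\beta_k)_{k\in\cK}$, and a strategy of the uninformed player is a single behavior $\tau$. We denote by $h_t$ the first $t$ profiles of a play and by $\cF_t$ the $\sigma$--algebra they generate. For a real number $x$ we write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$.

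\subsection*{Definition of equilibria and the product formula}

In the $n$--stage game $\Gamma_n$, each player receives the expectation of his or her average payoff over the first $n$ stages. The expectation includes the draw of the state.

\begin{definition}
A strategy profile is a \emph{uniform $\epsilon$--equilibrium} if it is an $\epsilon$--equilibrium of $\Gamma_n$ for all large $n$. It is a \emph{uniform equilibrium} if this holds for every $\epsilon>0$ and its payoffs in $\Gamma_n$ converge.
\end{definition}

For a behavior $\alpha$ of Alice and a history $h=(i_s,j_s,u_s)_{s\leq t}$, let
\[
\alpha[h]=\prod_{s=1}^t\alpha(h_{s-1})(i_s)\,.
\]
Define $\beta[h]$ and $\tau[h]$ in the same way. When $\tau$ is fixed, the behaviors $\alpha$ and $\beta$ induce a probability $\P_{\alpha,\beta}$ on plays, given by
\begin{equation}
\label{eq:product}
\P_{\alpha,\beta}(h)=\alpha[h]\,\beta[h]\,\tau[h]\,.
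\end{equation}

\section{Related literature and the objective of this paper}
\label{sec:related}

\subsection*{Results on games with lack of information on one side}

\paragraph{Concerning existence.}
For two players, \citet{Har85} characterized the equilibrium payoffs. Existence is due to \citet{Sor83} for two states and to \citet{SST95} in general. It was extended to large classes of signaling structures by \citet{Ren00} and \citet{SST02}.

When three or more players are informed, they can announce the state and be believed by majority rule. With two informed players this fails, since a disagreement does not tell who lied. \citet{Ren01} proved that with three players and two states there is always either a completely revealing equilibrium or a joint plan equilibrium. He also showed that these two forms do not suffice with more states. This left open the existence of equilibria of other forms.

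Equilibria are known to fail when information is lacking on both sides \citep{AuMa95} or on ``one and a half'' sides \citep{SoZa85}. In those examples neither player knows everything the other knows, and the uniform value of a zero-sum game fails to exist. That cannot happen when information is one-sided.

\paragraph{Concerning punishments.}
Under partial monitoring, a closed convex set is approachable if and only if, for each law of the signals, some mixed action puts all the compatible payoffs in the set \citep{Per11}. A condition of the same form appears with two informed players, even though all actions are observed. If Alice claims state $\ell$ and Bob claims state $k$, then either Alice is lying in state $k$ or Bob is lying in state $\ell$. A single distribution over $\cS$ must therefore keep both $f_k$ and $g_\ell$ below their equilibrium levels. This condition is known as \emph{joint rationality}; see \citet{Ren01}, \citet{ReTo04} and \citet{HLT11}.

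\subsection*{Objectives and technical content of the paper}

Our objective is the following result.

\begin{theorem}
\label{th:main}
There exist a game with two informed players, one uninformed player, four states and full monitoring, and a number $\epsilon_0>0$, such that no strategy profile is an $\epsilon_0$--equilibrium of $\Gamma_n$ for infinitely many $n$. In particular, this game has no uniform $\epsilon_0$--equilibrium and no uniform equilibrium.
\end{theorem}

Individual and joint rationality cannot give such a result for our game, because they can be met there (Section~\ref{sec:partial}). We take a cue from \citet[Example~1]{MPS14}, where the one-shot obstruction to approachability becomes visible only in a lifted space. Our lifting is a different one. It replaces the posterior on $\cK$ by the two factors that Alice and Bob contribute to it through~\eqref{eq:product}.

Describing an equilibrium by limit posteriors and limit frequencies is an idea of \citet{Har85}. Exchanging the factors of two states is the ``cut-and-paste'' argument of communication complexity \citep{BJKS04}. We combine these two ideas with the deviation constructed in Lemma~\ref{lm:anti}.

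\section{One-shot conditions satisfied by equilibria}
\label{sec:oneshot}

We call a game a \emph{guessing game} if it has the following two properties.
\begin{itemize}
\item The uninformed player guesses the state: $\cU=\cK$ and $w_k(i,j,u)=\ind_{\{u=k\}}$.
\item In each state, each informed player has a \emph{safe} action, that is, an action giving this player a non-negative payoff whatever the two others do.
\end{itemize}

\begin{definition}
\label{def:adm}
A pair $(m,z)\in\R_+^{\cK}\times\Delta(\cS)$ is \emph{admissible} if
\begin{enumerate}
\item[(a)] every guess $u$ that has positive probability under $z$ satisfies $m_u=\max_k m_k$;
\item[(b)] every state $k$ with $m_k>0$ satisfies $f_k(z)\geq0$ and $g_k(z)\geq0$.
\end{enumerate}
\end{definition}

Here $m$ stands for the limit posterior, up to normalization, and $z$ for the long-run frequency of the action profiles.

\begin{proposition}
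\label{pr:oneshot}
Consider a guessing game in which, for every $\epsilon>0$, some profile is an $\epsilon$--equilibrium of $\Gamma_n$ for infinitely many $n$. Then there exist bounded non-negative random variables $(A_k)_{k\in\cK}$ and $(B_k)_{k\in\cK}$, and a random element $z$ of $\Delta(\cS)$, that satisfy the conditions below for all $k,\ell\in\cK$. We write $P_k=A_kB_k$ and $m_k=p_kP_k$, and we abbreviate $f_k(z)$ and $g_k(z)$ to $f_k$ and $g_k$.
\begin{enumerate}
\item[(C1)] $\E[A_kB_\ell]=1$.
\item[(C2)] The pair $(m,z)$ is almost surely admissible.
\item[(C3)] $\E[A_\ell B_k\,f_k]\leq\E[P_k\,f_k]$ and $\E[A_kB_\ell\,g_k]\leq\E[P_k\,g_k]$.
\item[(C4)] Let $M>1$ and $\lambda\in\R$. If $f_k\leq\lambda$ almost surely on $\{P_k>0\}$, then
\[
\E\bigl[(\lambda-f_k)\min\{A_\ell B_k,\,MP_k\}\bigr]\leq\E\bigl[(\lambda-f_k)P_k\bigr]\,.
\]
If $g_k\leq\lambda$ almost surely on $\{P_k>0\}$, then
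\[
\E\bigl[(\lambda-g_k)\min\{A_kB_\ell,\,MP_k\}\bigr]\leq\E\bigl[(\lambda-g_k)P_k\bigr]\,.
\]
\end{enumerate}
\end{proposition}

Condition (C3) says that imitating state $\ell$ is not profitable in state $k$. Condition (C4) says that this imitation cannot make the \emph{bad} equilibrium outcomes of state $k$ more likely either. If it did, the player would gain by doing the opposite. The next lemma constructs this opposite behavior.

\begin{lemma}
\label{lm:anti}
For all behaviors $\alpha,\alpha'$ of a player and all $M>1$, there exists a behavior $\alpha^*$ such that, for all histories $h$,
\[
(M-1)\,\alpha^*[h]\leq\bigl(M\alpha[h]-\alpha'[h]\bigr)^+\,.
\]
\end{lemma}

\begin{proof}
For a history $h$ and an action $i$, let
\[
q_h(i)=\bigl(M\alpha[h]\,\alpha(h)(i)-\alpha'[h]\,\alpha'(h)(i)\bigr)^+
\qquad\mbox{and}\qquad Q_h=\sum_i q_h(i)\,.
\]
The positive part is subadditive, so $Q_h\geq(M\alpha[h]-\alpha'[h])^+$. Set $\alpha^*(h)=q_h/Q_h$ if $Q_h>0$, and choose $\alpha^*(h)$ arbitrarily otherwise.

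The claimed inequality is an equality at the empty history. If it holds at $h$, then $(M-1)\alpha^*[h]\leq Q_h$. Hence $(M-1)\,\alpha^*[h]\,\alpha^*(h)(i)\leq q_h(i)$ for all $i$, including when $Q_h=0$. This is the claimed inequality at the successors of $h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:oneshot}]
Fix $\epsilon>0$ and a profile $\bigl((\alpha_k),(\beta_k),\tau\bigr)$ that is an $\epsilon$--equilibrium of $\Gamma_n$ for all $n$ in an infinite set $\mathcal{N}$. In these games no informed player can gain more than $\epsilon'=\epsilon/\min_kp_k$ conditionally on any given state. We derive approximate versions of the four conditions and then let $\epsilon$ go to $0$. The inequalities for Bob are obtained in the same way as those for Alice.
\medskip

\emph{Likelihoods and frequencies.~~}Let $\oa[h]$ and $\ob[h]$ be the averages over $k\in\cK$ of $\alpha_k[h]$ and $\beta_k[h]$. Expectations are taken under
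\[
\mu=\frac1{|\cK|^2}\sum_{k,\ell}\P_{\alpha_k,\beta_\ell}\,.
\]
Call a behavior $\alpha$ of Alice \emph{dominated} if there is a constant $c$ with $\alpha[h]\leq c\,\oa[h]$ for all $h$, and likewise for Bob. By Lemma~\ref{lm:density} in the appendix, for dominated $\alpha$ and $\beta$ the ratios $\alpha[h_t]/\oa[h_t]$ and $\beta[h_t]/\ob[h_t]$ converge almost surely. Moreover, the product of their limits is the density of $\P_{\alpha,\beta}$ with respect to $\mu$. Let $A_k$ and $B_k$ be the limits associated with $\alpha_k$ and $\beta_k$. They lie in $[0,|\cK|]$ and satisfy (C1).

Let $z_n\in\Delta(\cS)$ be the empirical distribution of the first $n$ profiles. Along a subsequence of $\mathcal N$, the $z_n$ converge weakly in $L^2(\mu;\R^{\cS})$ to some $z$. Closed convex sets are weakly closed, so $z\in\Delta(\cS)$ almost surely. All limits in $n$ are taken along this subsequence.
\medskip

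\emph{Dominated deviations.~~}Suppose that in state $k$ Alice uses a dominated behavior with limit ratio $A$. Her payoff in this state is $\E[AB_kf_k(z_n)]$, which tends to $\E[AB_kf_k]$. Therefore
\begin{equation}
\label{eq:dev}
\E[AB_k\,f_k]\leq\E[P_k\,f_k]+\epsilon'\,.
\end{equation}
The behavior $\alpha_\ell$ gives
\begin{equation}
\label{eq:a1}
\E[A_\ell B_k\,f_k]\leq\E[P_k\,f_k]+\epsilon'\,.
\end{equation}
Next, apply Lemma~\ref{lm:anti} to $\alpha=\alpha_k$ and $\alpha'=\alpha_\ell$. The resulting behavior is dominated, and its limit ratio $A^*$ satisfies $(M-1)A^*B_k\leq(MP_k-A_\ell B_k)^+$. Since $\E[A^*B_k]=\E[P_k]=1$, inequality~\eqref{eq:dev} reads $\E[(\lambda-f_k)P_k]\leq\E[(\lambda-f_k)A^*B_k]+\epsilon'$ for every $\lambda\in\R$. Hence
\begin{equation}
\label{eq:a2}
\E\bigl[(\lambda-f_k)P_k\bigr]\leq\frac{1}{M-1}\,\E\bigl[(\lambda-f_k)^+\,(MP_k-A_\ell B_k)^+\bigr]+\epsilon'\,.
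\end{equation}

\emph{Switching to a safe action.~~}Let $D\in\cF_t$. In state $k$, Alice may follow $\alpha_k$, except that on $D$ she plays her safe action from stage $t+1$ on. Her payoff in this state is then at least $\E[\ind_{D^c}P_kf_k(z_n)]-t\|f_k\|_\infty/n$. Letting $n\to\infty$, we get $-\E[\ind_DP_kf_k]\leq\epsilon'$. The event $\{f_k<0\}$ can be approximated in $\mu$--measure by events of $\bigcup_t\cF_t$, so
\begin{equation}
\label{eq:a3}
\E\bigl[P_k\,f_k^-\bigr]\leq\epsilon'\,.
\end{equation}

\emph{Switching to the best guess.~~}Write $z\{u\}$ for the probability of the guess $u$ under $z$. The payoff of the uninformed player tends to $\E\bigl[\sum_um_u\,z\{u\}\bigr]$. He may instead follow $\tau$ for $t$ stages and then repeat forever a guess that is most likely given $h_t$. Whatever the others do afterwards, his payoff then tends to $\E\bigl[\max_k\E[m_k\mid\cF_t]\bigr]$. As $t\to\infty$, this tends to $\E[\max_km_k]$. Therefore
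\begin{equation}
\label{eq:a4}
\E\Bigl[\sum_u z\{u\}\bigl(\max_km_k-m_u\bigr)\Bigr]\leq\epsilon\,.
\end{equation}

\emph{Letting $\epsilon$ vanish.~~}The triple $\bigl((A_k),(B_k),z\bigr)$ takes its values in a compact set that does not depend on $\epsilon$. Its law thus converges weakly along some sequence $\epsilon\to0$. All the integrands in (C1) and \eqref{eq:a1}--\eqref{eq:a4} are continuous functions of the triple. A triple with the limit law therefore satisfies these relations with $\epsilon=\epsilon'=0$, for all $k$, $\ell$, $M$ and $\lambda$.

Now \eqref{eq:a1} is (C3). The integrands of \eqref{eq:a3} and \eqref{eq:a4} are non-negative, so they vanish almost surely, which is (C2). Finally,
\[
(MP_k-A_\ell B_k)^+=MP_k-\min\{A_\ell B_k,\,MP_k\}\,,
\]
and this quantity is zero when $P_k=0$. Under the assumption of (C4) we may thus replace $(\lambda-f_k)^+$ by $\lambda-f_k$ in \eqref{eq:a2}. Multiplying by $M-1$ and rearranging gives (C4).
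\end{proof}

\section{The counter-example}
\label{sec:game}

\paragraph{Description of the game.}
The states are $\cK=\{0,1,2,3\}$, and
\[
p\ \mbox{ is proportional to }\ (\eta,\,2,\,1,\,2)\,,\qquad\mbox{where }\ \eta=2^{-20}\,.
\]
The uninformed player guesses the state and earns $1$ when he is right and $0$ otherwise. Alice's actions are $\cI=\{a_0,a_{12},a_3\}$ and Bob's are $\cJ=\{b_{01},b_{23}\}$. Table~\ref{tab:game} groups the $24$ action profiles into nine rows and gives the payoffs. From now on we identify an element of $\Delta(\cS)$ with the distribution it induces on the rows.

\begin{table}[ht]
\[
\begin{array}{c|ccc|rr|rr|rr|rr}
\hline
\mbox{Row} & \mbox{Guess} & \mbox{Alice} & \mbox{Bob} & f_0 & g_0 & f_1 & g_1 & f_2 & g_2 & f_3 & g_3\\
\hline
O   & 0 & \mbox{any} & \mbox{any} & 0 & 0 & 1 & 0 & 1 & 1 & 0 & 0\\
\hline
N_1 & 1 & \mbox{any} & b_{01}     & 0 & 0 & 1 & 0 & 1 & -1 & 2 & -2\\
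N_3 & 3 & a_3        & \mbox{any} & -1 & 3 & -2 & 2 & -1 & 1 & 0 & 1\\
\hline
X_1 & 1 & a_{12},\,a_3 & b_{23}     & -1 & 1 & 0 & -10 & 15 & 0 & 5 & 0\\
X_2 & 2 & a_{12},\,a_3 & \mbox{any} & -1 & 1 & 0 & 5 & 0 & 0 & 5 & 0\\
X_3 & 3 & a_{12}     & \mbox{any} & -1 & 1 & 0 & 5 & 0 & 15 & -10 & 0\\
\hline
Y_1 & 1 & a_0 & b_{23}     & 0 & 2 & -1 & -2 & 3 & 0 & 1 & 0\\
Y_2 & 2 & a_0 & \mbox{any} & 0 & 2 & -1 & 2 & -1 & 0 & 1 & 0\\
Y_3 & 3 & a_0 & \mbox{any} & 0 & 2 & -1 & 2 & -1 & 4 & -3 & 0\\
\hline
\end{array}
\]
\caption{\label{tab:game} The payoffs $f_k$ of Alice and $g_k$ of Bob in each state $k$.}
\end{table}

Each action of an informed player is safe in the states listed in its subscript, so this is a guessing game. Adding neighboring columns shows that, for all $z$,
\begin{equation}
\label{eq:sums}
g_0+f_1=1\qquad\mbox{and}\qquad g_1+f_2=g_2+f_3=1+4\,z\bigl(\{X_1,X_2,X_3\}\bigr)\,.
\end{equation}

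\paragraph{Admissible pairs.}
They are of four types.

\begin{lemma}
\label{lm:types}
Let $(m,z)$ be admissible, with $m\neq0$. If $m_0=\max_km_k$, then:
\begin{enumerate}
\item[(0)] $z$ is supported by $O,N_1,Y_1,Y_2,Y_3$. In particular $f_2,g_2\leq4$ and $g_0,g_1,f_3\leq2$. Moreover, $g_0>0$ implies $m_2=m_0$.
\end{enumerate}
If $m_0<\max_km_k$, then exactly one of the following holds:
\begin{enumerate}
\item[(1)] $z=N_1$ and $m_2=m_3=0$.
\item[(2)] $z$ is supported by $X_1,X_2,X_3$, with $m_0=0$, $m_2=\max_km_k$ and $f_2,g_2\in[0,5]$. Moreover, $f_2>0$ implies $m_1=m_2$, and $g_2>0$ implies $m_3=m_2$.
\item[(3)] $z=N_3$ and $m_0=m_1=m_2=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Denote by $n_u$, $x_u$ and $y_u$ the weights of $N_u$, $X_u$ and $Y_u$ under $z$. We repeatedly use the following consequence of Definition~\ref{def:adm}: if $f_k<0$ or $g_k<0$, then $m_k=0$, and so no row with guess $k$ is used.
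\medskip

\emph{The case $m_0=\max_km_k$.~~}Here $f_0\geq0$, which excludes $N_3$ and the rows $X_u$. Assume that $m_2<m_0$, so that $y_2=0$, and that $g_0=2(y_1+y_3)>0$. We claim that $y_1>y_3$. This is clear if $y_3=0$. If $y_3>0$, then $m_3>0$. So $g_3=-2n_1\geq0$ gives $n_1=0$, and $f_3=y_1-3y_3\geq0$ proves the claim. It follows that $g_1=2y_3-2y_1<0$ although $Y_1$ is used, a contradiction.
\medskip

\emph{The case $m_0<\max_km_k$.~~}The row $O$ is not used. We distinguish three subcases.

Suppose that $n_1>0$. Then $m_1>0$, and $f_1\geq0$ gives $n_1\geq2n_3$. Hence $g_3=n_3-2n_1<0$, so $m_3=0$ and the guess $3$ is not used. Then $g_2=-n_1<0$, so $m_2=0$ and only the guess $1$ is used. Finally $g_1=-10x_1-2y_1\geq0$ forces $z=N_1$.

Suppose that $n_1=0$ and $n_3+y_1+y_2+y_3>0$. Then $f_1<0$, so $m_1=0$ and the guess $1$ is not used. Then $f_2=-n_3-y_2-y_3<0$, so $m_2=0$ and only the guess $3$ is used. Now $f_3=-10x_3-3y_3\geq0$ forces $z=N_3$, and $f_0=-1$ gives $m_0=0$.

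In the remaining subcase $z$ is supported by $X_1,X_2,X_3$. Again $f_0=-1$ gives $m_0=0$. If $x_1>0$, then $m_1$ is maximal and $g_1=5-15x_1\geq0$. If $x_3>0$, then $m_3$ is maximal and $f_3=5-15x_3\geq0$. Thus $x_1,x_3\leq1/3$, so $x_2>0$ and $m_2$ is maximal. The other statements follow from $f_2=15x_1$ and $g_2=15x_3$.
\end{proof}

\section{Intermezzo: \\ an equilibrium under partial monitoring}
\label{sec:partial}

This section is not needed for Theorem~\ref{th:main}, but it shows where the difficulty lies. We modify the signaling structure as follows. At each stage Alice and Bob each choose, along with their action, a bit that has no effect on payoffs. They both observe the two bits. The signal of the uninformed player contains the action profile only.

\begin{proposition}
\label{pr:partial}
With this signaling structure, the game of Section~\ref{sec:game} has a uniform equilibrium.
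\end{proposition}

\begin{proof}
Write $(\eta,2,1,2)=m^0+m^1+m^2+m^3$, where
\begin{align*}
m^0&=\eta\,(1,1,1,1)\,, & z^0&=\tfrac12O+\tfrac14Y_1+\tfrac18Y_2+\tfrac18Y_3\,,\\
m^1&=(0,1,0,0)\,, & z^1&=N_1\,,\\
m^2&=(1-\eta)\,(0,1,1,1)\,, & z^2&=\tfrac13X_1+\tfrac13X_2+\tfrac13X_3\,,\\
m^3&=(0,0,0,1)\,, & z^3&=N_3\,.
\end{align*}
The four pairs $(m^\theta,z^\theta)$ are admissible. Listing payoffs by state, we have $f(z^0)=(0,0,1,0)$ and $g(z^0)=(1,0,1,0)$, and the table shows that
\begin{equation}
\label{eq:corner}
f_k(z^\theta)\geq f_k(z^0)\quad\mbox{and}\quad g_k(z^\theta)\geq g_k(z^0)\qquad\mbox{whenever }m^\theta_k>0\,.
\end{equation}

During the first $21$ stages, Alice and Bob play fixed actions and send uniform bits. The sums modulo $2$ form a uniform element of $\{0,1\}^{21}$, even if one of them deviates. From it and from the state $k$ they compute a label $\theta$ whose law is proportional to $(m^\theta_k)_\theta$. This is possible because all these probabilities are multiples of $2^{-21}$. In the next two stages each of them announces $\theta$ through his or her actions.

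If the announcements agree on a label, the three players follow forever a fixed cycle of profiles with the corresponding frequencies. Otherwise they follow the cycle with frequencies $z^0$. If an informed player leaves the cycle, the other one announces the state. The uninformed player then guesses $2$ forever if the deviator is Alice and the state is $1$, and he guesses $0$ forever in all other cases. This holds Alice to at most $f_k(z^0)$, or Bob to at most $g_k(z^0)$, at every later stage. All other deviations are ignored.

An informed player cannot change the law of the label announced by the other one. Given this label, a deviation can only replace $z^\theta$ by $z^0$ or by the punishment. By \eqref{eq:corner} it gains at most $O(1/n)$ in $\Gamma_n$. The uninformed player learns nothing beyond $\theta$, whatever he does, and $z^\theta$ only uses guesses that are most likely given $\theta$. He too gains at most $O(1/n)$. Finally, the payoffs converge because the play is eventually periodic.
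\end{proof}

\begin{remark}
In state $2$, Alice and Bob both earn $5$ under the label $2$ and $1$ under the label $0$. Yet the label $0$ must sometimes be drawn in that state, for the sake of Bob's payoff in state $0$. The hidden bits allow a lottery that neither of them controls and whose odds the third player does not know. The next section shows that public play offers no substitute for it.
\end{remark}

\section{Non-existence under full monitoring}
\label{sec:full}

In view of Proposition~\ref{pr:oneshot}, Theorem~\ref{th:main} follows from the next statement.

\begin{proposition}
\label{pr:none}
In the game of Section~\ref{sec:game}, no random variables satisfy (C1)--(C4).
\end{proposition}

\begin{proof}
Suppose that such variables exist. For $\theta\in\{0,1,2,3\}$, let $\Omega_\theta$ be the event that $m\neq0$ and that $(m,z)$ is of type $(\theta)$ in Lemma~\ref{lm:types}. In particular $\Omega_0=\{m_0=\max_km_k>0\}$. By (C2), all the $P_k$ vanish almost surely outside these four disjoint events.

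The vector $m$ is proportional to $(\eta P_0,\,2P_1,\,P_2,\,2P_3)$, and $\E[P_0]=1$. Hence
\begin{equation}
\label{eq:rare}
\E[\ind_{\Omega_0}P_2]\leq\eta\,,\qquad\E[\ind_{\Omega_0}P_1]\leq\frac\eta2\,,\qquad\E[\ind_{\Omega_0}P_3]\leq\frac\eta2\,.
\end{equation}
We will obtain incompatible bounds on
\[
q=\E[\ind_TP_0]\,,\qquad\mbox{where}\qquad T=\Omega_0\cap\{m_2=m_0\}\,.
\]

\emph{Step 1: in state $2$, both informed players earn almost $5$.~~}Let
\[
x=\E[\ind_{\Omega_2}P_1]\qquad\mbox{and}\qquad\varphi=\tfrac15\,\E[\ind_{\Omega_2}P_2\,f_2]\,.
\]
On $\Omega_2$, Lemma~\ref{lm:types} gives $P_2\geq2P_1$, $P_2f_2=2P_1f_2$ and $f_2\leq5$. In particular $\varphi\leq2x$.

We have $f_1\leq1$ everywhere, so (C4) applies to Alice with $k=1$, $\ell=2$, $\lambda=1$ and $M=2$. The variable $(1-f_1)P_1$ equals $P_1$ on $\Omega_2$ and vanishes on $\Omega_1\cup\Omega_3$. It is at most $P_1$ on $\Omega_0$, by admissibility. Therefore
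\begin{equation}
\label{eq:s1}
\E\bigl[\ind_{\Omega_2}\min\{A_2B_1,\,2P_1\}\bigr]\leq x+\frac\eta2\,.
\end{equation}
On the other hand,
\[
A_1B_2+2\min\{A_2B_1,\,2P_1\}\geq4P_1\qquad\mbox{on }\Omega_2\,.
\]
Indeed, this is clear if the minimum equals $2P_1$. Otherwise the left-hand side is at least $2\sqrt{2A_1B_2\,A_2B_1}=2\sqrt{2P_1P_2}\geq4P_1$. Integrating over $\Omega_2$ and using \eqref{eq:s1}, we get
\[
\E[\ind_{\Omega_2}A_1B_2]\geq2x-\eta\,.
\]

We now add two instances of (C3), the one in which Alice imitates state $1$ in state $2$ and the one in which Bob imitates state $2$ in state $1$. Both involve the density $A_1B_2$. By \eqref{eq:sums} and (C1),
\begin{equation}
\label{eq:s2}
\E[P_2f_2+P_1g_1]\geq\E\bigl[A_1B_2\,(f_2+g_1)\bigr]\geq1+4(2x-\eta)\,.
\end{equation}
On $\Omega_2$ we have $g_1=5-f_2$, so the integrand on the left equals $5P_1+P_2f_2/2$. It vanishes on $\Omega_1\cup\Omega_3$. On $\Omega_0$ it is at most $4P_2+2P_1$, which contributes at most $5\eta$ by \eqref{eq:rare}. Thus \eqref{eq:s2} yields $5x+\frac52\varphi+5\eta\geq1+8x-4\eta$. Since $x\geq\varphi/2$,
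\[
9\eta\geq1+3x-\tfrac52\varphi\geq1-\varphi\,.
\]
As $P_2f_2\geq0$ almost surely, we conclude that
\begin{equation}
\label{eq:alice}
x\geq\frac{1-9\eta}2\qquad\mbox{and}\qquad\E\bigl[(5-f_2)P_2\bigr]\leq45\eta\,.
\end{equation}

The same argument applies when we exchange $A$ with $B$, $f$ with $g$, and the states $1$ and $3$. Indeed, $g_3\leq1$ everywhere, $g_3=0$ and $f_3=5-g_2$ on $\Omega_2$, $(f_3,g_3)=(0,1)$ on $\Omega_3$, and the other facts used from Lemma~\ref{lm:types}, \eqref{eq:sums} and \eqref{eq:rare} are symmetric. This gives
\begin{equation}
\label{eq:bob}
\E\bigl[(5-g_2)P_2\bigr]\leq45\eta\,.
\end{equation}

\emph{Step 2: state $0$ is often pooled with state $2$.~~}We add the instances of (C3) in which Alice imitates state $0$ in state $1$ and Bob imitates state $1$ in state $0$. By \eqref{eq:sums} and (C1),
\[
\E[P_1f_1]+\E[P_0g_0]\geq\E\bigl[A_0B_1\,(f_1+g_0)\bigr]=1\,.
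\]
Since $f_1\leq1$ everywhere and $f_1=0$ on $\Omega_2$, the first term is at most $1-x$. By Lemma~\ref{lm:types} we have $P_0g_0\leq2\cdot\ind_TP_0$, so the second term is at most $2q$. With \eqref{eq:alice}, this shows that
\begin{equation}
\label{eq:lower}
q\geq\frac x2\geq\frac{1-9\eta}4>\frac15\,.
\end{equation}

\emph{Step 3: state $0$ is rarely pooled with state $2$.~~}The event $\{P_2>0\}$ is almost surely contained in $\Omega_0\cup\Omega_2$, where $f_2,g_2\leq5$. So (C4) applies to both players with $k=2$, $\ell=0$, $\lambda=5$ and $M=1/\sqrt\eta$. On $T$ we have $5-f_2\geq1$ and $5-g_2\geq1$. Adding the two inequalities and using \eqref{eq:alice} and \eqref{eq:bob}, we get
\[
\E\Bigl[\ind_T\bigl(\min\{A_0B_2,\,MP_2\}+\min\{A_2B_0,\,MP_2\}\bigr)\Bigr]\leq90\eta\,.
\]
On $T$ we also have $P_2=\eta P_0$. Hence
\[
MP_2=\sqrt\eta\,P_0\qquad\mbox{and}\qquad(A_0B_2)(A_2B_0)=P_0P_2=\bigl(\sqrt\eta\,P_0\bigr)^2\,.
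\]
At least one of the two minima therefore equals $\sqrt\eta\,P_0$. It follows that $\sqrt\eta\,q\leq90\eta$, that is,
\[
q\leq90\sqrt\eta=\frac{90}{1024}<\frac1{10}\,.
\]
This contradicts \eqref{eq:lower}.
\end{proof}

\section{Non-existence in related models}
\label{sec:ext}

The conclusion does not depend on the exact entries of Table~\ref{tab:game}, on the small number of actions, or on the use of finite horizons.

\begin{corollary}
\label{cor:ext}
\begin{enumerate}
\item The conclusion of Theorem~\ref{th:main} holds for all priors and payoffs in a neighborhood of those of Section~\ref{sec:game}.
\item It still holds if the players may attach to each action a public message from a finite alphabet, if a public lottery with finitely many outcomes is drawn at each stage, or if further uninformed players are added whose actions do not affect the payoffs of the first three. In particular, existence fails for every number $n\geq3$ of players.
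\item For small $\epsilon$, no profile of the game of Section~\ref{sec:game} is an $\epsilon$--equilibrium of the discounted games along a sequence of discount factors tending to $1$. Nor is any profile an $\epsilon$--equilibrium when the payoffs are a Banach limit of the payoffs of $\Gamma_n$, as in \citet{Har85}.
\end{enumerate}
\end{corollary}

\begin{proof}
1. In a small enough neighborhood, the payoff functions of $\Gamma_n$ move by at most $\epsilon_0/4$, uniformly in $n$ and in the strategies. An $(\epsilon_0/2)$--equilibrium of a perturbed game is then an $\epsilon_0$--equilibrium of the original one.

2. Formula \eqref{eq:product} remains true for the enlarged histories, once the factors due to the lotteries and to the new players are included in $\tau[h]$. The proof of Proposition~\ref{pr:oneshot} then applies unchanged, with $z_n$ still the empirical distribution on $\cS$.

3. In the discounted case, replace $z_n$ in that proof by the discounted frequencies. The weight of the first $t$ stages again tends to $0$. For a Banach limit $\mathrm{LIM}$, define $z$ by the Riesz representation theorem through $\E[\psi z]=\mathrm{LIM}_n\,\E[\psi z_n]$ for all $\psi\in L^2(\mu)$. Then $z\in\Delta(\cS)$ almost surely, by positivity and linearity of $\mathrm{LIM}$. In both cases \eqref{eq:a1}--\eqref{eq:a4} follow as before, and Proposition~\ref{pr:none} concludes.
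\end{proof}

With two informed players and one uninformed player, equilibria thus always exist when there are two states \citep{Ren01} and may fail to exist when there are four. We have not settled the case of three states.

\section*{Appendix}

\subsection*{A standard fact on likelihood ratios}

We use the notation $\oa$, $\ob$ and $\mu$ from the proof of Proposition~\ref{pr:oneshot}.

\begin{lemma}
\label{lm:density}
Let $\alpha$ and $\beta$ be behaviors of Alice and Bob such that $\alpha[h]\leq c\,\oa[h]$ and $\beta[h]\leq c\,\ob[h]$ for all $h$. Then $\alpha[h_t]/\oa[h_t]$ and $\beta[h_t]/\ob[h_t]$ converge $\mu$--almost surely to limits $A$ and $B$ in $[0,c]$, and $\P_{\alpha,\beta}$ has density $AB$ with respect to $\mu$.
\end{lemma}

\begin{proof}
By \eqref{eq:product} we have $\mu(h)=\oa[h]\,\ob[h]\,\tau[h]$, so the two ratios are defined $\mu$--almost surely. The probability $|\cK|^{-1}\sum_\ell\P_{\alpha,\beta_\ell}$ gives to $h$ the mass $\alpha[h]\,\ob[h]\,\tau[h]\leq c\,\mu(h)$. Its density with respect to $\mu$ on $\cF_t$ is thus $\alpha[h_t]/\oa[h_t]$. These densities form a martingale with values in $[0,c]$, which converges almost surely. The same holds for Bob.

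Likewise $\P_{\alpha,\beta}(h)\leq c^2\mu(h)$, and the density of $\P_{\alpha,\beta}$ on $\cF_t$ is the product of the two ratios. By dominated convergence, $\P_{\alpha,\beta}(D)=\E[\ind_DAB]$ for all $D\in\bigcup_t\cF_t$. This algebra generates the $\sigma$--algebra on plays, so the equality holds for all events.
\end{proof}

\end{document}
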